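\documentclass{article}
\usepackage{times}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Design}{\textsc{Design}}
\newcommand{\Escalate}{\textsc{Escalate}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Bandit Rates Compose: Fixed-Horizon Reinforcement\\ Learning with a Realizable Optimal Q-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

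\begin{document}
\maketitle

\begin{abstract}
We study online reinforcement learning (RL) with horizon $H$ when the optimal Q-function lies in a known class of size $e^K$ and nothing else is assumed about the dynamics. At each state, the class defines a bandit problem over the actions. Suppose that at step $h$ these bandits, with Gaussian noise, can be solved with average regret $\omega_h(1/\sqrt n)$ in $n$ pulls, where $\omega_h(\tau)$ is nondecreasing and $\omega_h(\tau)/\tau$ is nonincreasing. We prove that the MDP can be learned in $T$ episodes with regret $T\,\omega_1\circ\cdots\circ\omega_H(\sqrt{K/T})$, up to a factor that is polylogarithmic for fixed $H$. For every choice of rates, some class with $\mathcal O(HT)$ actions attains this bound up to such a factor. In particular, $\sqrt{Dn}$ bandit regret gives $D^{H/2}\sqrt{KT}$ regret in RL, for every class. Bandit regret $n^{1-\alpha/2}$ with $\alpha<1$ gives $T^{1-\alpha^H/2}$, so the exponent of the worst-case sample complexity grows exponentially with the horizon. This growth already occurs for an infinitely wide last layer with a power-law spectrum. Our regret algorithm maintains a weight for each function in the class. For finding a good policy, we obtain the same rate from an online regression oracle and the bandit algorithms.
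\end{abstract}

\section{Introduction}

Value-based RL starts from a class of functions that is expected to contain the optimal Q-function $Q^*$. A natural way to explore with such a class is to borrow a bandit method. Each step of the episode is treated as a bandit whose payoff is the reward plus the estimated value of the next state. \citet{azizzadenesheli2018} develop this idea for linear $Q^*$ and use it to motivate Bayesian deep Q-networks. They state $\sqrt T$ regret bounds under an extra condition, that the collected features cover those of the optimal actions. They ask for tight bounds and for an extension beyond linear models.

Most later guarantees make further assumptions on the dynamics, such as Bellman completeness or low Bellman rank. Without these, even the linear case has a cost exponential in $\min\{d,H\}$, where $d$ is the dimension \citep{weisz2021,wang2021}. This leaves the question behind the bandit approach unanswered, even for $H=2$. \emph{If we know how to explore a function class in a bandit, how well can we explore an MDP whose optimal Q-function lies in that class?} We determine the worst-case answer for every fixed horizon, up to logarithmic factors (Table~\ref{tab:rates}).

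\begin{table}[ht]
\centering
\caption{Worst-case minimax regret over classes of size $e^K$ with given bandit regret at each state, when $Q^*$ is in the class. Entries are capped at $T$ and hold for fixed $H$, up to logarithmic factors in the bounds, the bandit rates and $K$.}
\label{tab:rates}
\small
\begin{tabular}{l|l}
\toprule
Bandit regret in $n$ pulls & RL regret in $T$ episodes\\
\midrule
$\sqrt{Dn}$, $D\ge1$ & $D^{H/2}\sqrt{KT}$\\
$n^{1-\alpha/2}$, $0<\alpha\le1$ & $T\,(K/T)^{\alpha^H/2}$\\
$n\,\omega_h(1/\sqrt n)$ at step $h$ & $T\,\omega_1\circ\cdots\circ\omega_H(\sqrt{K/T})$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Contribution 1 -- From bandits to MDPs:}
We give an algorithm, \Escalate, that turns bandit algorithms for the individual states into an RL algorithm for any finite class (Theorem~\ref{thm:upper}). Its regret is governed by the composition of the bandit rates. The bandit algorithms are black boxes and need not tolerate biased feedback. Approximation error is allowed, so infinite classes can be handled by covering. As an example, we obtain $\sqrt T$ regret for fixed $H$ whenever the functions in the class are concave in a continuous action, with polynomial dependence on the action dimension.

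\noindent{\bf Contribution 2 -- The composition is necessary:}
For every sequence of rates, class size and approximation error, we construct a class that attains the bound up to logarithms (Theorem~\ref{thm:lower}). Among sublinear power laws, the $\sqrt n$ rate is thus the only one that a second step always preserves. For instance, $n^{2/3}$ becomes $T^{7/9}$ with two steps and $T^{23/27}$ with three. The same loss occurs for an infinitely wide last layer with spectrum $j^{-\beta}$ and $\mathcal O(HT)$ actions. There the worst-case number of episodes for accuracy $\varepsilon$ has exponent of order $(\beta/(\beta-1))^H$ in $1/\varepsilon$ (Corollary~\ref{cor:kernel}).

\noindent{\bf Contribution 3 -- Q-learning with a regression oracle:}
If the goal is a good final policy, ordinary Q-learning targets suffice. Any online least-squares oracle, combined with our rule for choosing actions, attains the composed rate with $K$ equal to the regret of the oracle (Theorem~\ref{thm:oracle}).

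\noindent{\bf Comparison:}
For general classes, importance weighting gives bounds that scale with $|\A|^H$ \citep{kearns1999}. These are vacuous for large action sets. For linear classes, \citet{weisz2021} give a bound of order $d^{H+1}$ with a generative model. Our bounds are online and depend on the action set only through the bandit rates.

The main difficulty is to keep the $\sqrt T$ rate. The errors of step $h+1$ bias the regression targets of step $h$. A learner with small regret cannot remove this bias, since it cannot afford to explore every state thoroughly. Charging the bias to the regret of the next step gives the recursion $\Reg_h\lesssim\sqrt{DT\,\Reg_{h+1}}$, whose exponent is $1-2^{-H}$. We avoid this loss in two ways. First, the agent carries an exploration scale that can only rise during an episode, so an exploratory action is followed by further exploration. Second, it fits its targets with a one-sided Huber loss. Underestimating a value is the error that is expensive to correct, and this loss charges large underestimates only linearly.

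\section{Realizable Q-function}

\subsection{Preliminaries}

The MDP has horizon $H$, countable state spaces $\X^1,\dots,\X^H$, and a finite or compact metric action set $\A$. The initial distribution, transitions and rewards are unknown. Rewards and optimal values lie in $[0,1]$, and
\[
Q^*(x^h,a^h)=\E\big[R^h+V^*(x^{h+1})\mid x^h,a^h\big],\qquad V^*(x)=\sup_a Q^*(x,a),
\]
with all values equal to zero at step $H+1$. Subscripts $t$ index episodes. The regret is
\[
\Reg_T=\E\sum_{t=1}^T\Big[V^*(x_t^1)-\sum_{h=1}^H R_t^h\Big]=\E\sum_{t=1}^T\sum_{h=1}^H\big[V^*(x_t^h)-Q^*(x_t^h,a_t^h)\big].
\]
The learner knows classes $\F^h$ of functions $\X^h\times\A\to[0,1]$ that are continuous in the action. We write $V_f(x)=\max_a f(x,a)$ and $[n]=\{1,\dots,n\}$. Maximizers are chosen measurably. The notation $\Ot$ hides factors polylogarithmic in $T$ for fixed $H$.

\begin{assumption}[Realizability]\label{as:real}
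For known $K\ge1$ and $\zeta\ge0$ and every $h$, we have $|\F^h|\le e^K$, and some $f_*^h\in\F^h$ satisfies $|f_*^h-Q^*|\le\zeta$ on $\X^h\times\A$.
\end{assumption}

A \emph{rate} is a nondecreasing function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ and $\omega(\tau)/\tau$ nonincreasing. Examples are $\min\{1,B\tau^\alpha\}$ with $B\ge1$ and $0<\alpha\le1$. Every rate satisfies
\begin{equation}\label{eq:rate}
\omega(\tau)\ge\tau,\qquad \omega(\tau')\le\omega(\tau)\max\{1,\tau'/\tau\}.
\end{equation}

\begin{assumption}[Bandit rates]\label{as:bandit}
There are known rates $\omega_1,\dots,\omega_H$ such that, for every $h$, $x\in\X^h$ and $n\le T$, some bandit algorithm has the following property. For each $f\in\F^h$, if pulling arm $a$ returns $f(x,a)$ plus independent standard Gaussian noise, then its expected regret in $n$ pulls is at most $n\,\omega_h(1/\sqrt n)$.
\end{assumption}

Assumption~\ref{as:bandit} concerns the class at one state at a time. It does not involve the MDP, and the learner is never able to reset to a state. Throughout, let
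\begin{equation}\label{eq:eps}
\eps_{H+1}=\min\Big\{1,\ \zeta+\sqrt{K/T}\Big\},\qquad \eps_h=\omega_h(\eps_{h+1}),\qquad \kappa_h=\frac{\eps_h}{\eps_{h+1}},\qquad L=4+\lceil\log_2T\rceil .
\end{equation}
Thus $\eps_1=\omega_1\circ\cdots\circ\omega_H(\eps_{H+1})$, $\kappa_h\ge1$, and $\eps_h\ge T^{-1/2}$.

\subsection{From bandits to MDPs}

\textbf{\Design} (Algorithm~\ref{alg:design}): Given an estimate $g$ of the action values at a state, this routine simulates the bandit algorithm as though $g$ were the truth. It returns one of the simulated actions, subject to a budget on the estimated loss. It uses no real samples, and $g$ need not belong to the class.

\begin{algorithm}[ht]
\caption{$\Design_h(x,g,\sigma)$}
\label{alg:design}
\begin{algorithmic}[1]
\STATE Input: state $x$, continuous $g:\A\to[0,1]$ with a designated maximizer $\hat a$, scale $\sigma>0$
\STATE With probability $1/2$, return $\hat a$
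\STATE Draw $k$ uniformly from $[L]$ and set $U=2^{-k}$. Unless $5\eps_h\le U\le\sigma$, return $\hat a$
\STATE Set $n=\lceil16\kappa_h^2/U^2\rceil$. Simulate the bandit algorithm for $(x,n)$ with payoffs $g(a)+\mathcal N(0,1)$, obtaining actions $a_1,\dots,a_n$
\STATE Draw $i$ uniformly from $[n]$. Return $a_i$ if $\sum_{l<i}[g(\hat a)-g(a_l)]<nU$, and $\hat a$ otherwise
\end{algorithmic}
\end{algorithm}

\textbf{\Escalate} (Algorithm~\ref{alg:escalate}): The agent keeps a probability vector $w$ on each class $\F^h$. For a scale $s>0$, define
\[
\psi_s(u)=\min\{u,s\},\qquad \Psi_s(u)=u\,\psi_s(u).
\]
The loss $\Psi_s$ equals $u^2$ for $u\le s$ and $su$ for $u>s$. At a state $x$, the estimate $q_s(a)$ is the solution $q\in[0,1]$ of
\begin{equation}\label{eq:huber}
\sum_f w(f)\,\psi_s\big(f(x,a)-q\big)=0 .
\end{equation}
The left side is continuous and nonincreasing in $q$, nonnegative at $0$, nonpositive at $1$, and strictly decreasing near any root. So $q_s(a)$ is well defined. It is continuous in $a$ and nondecreasing in $s$.

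Suppose that the agent reaches $x$ with scale $s$. For $j=0,\dots,L-1$, let
\[
\sigma_j=2^js,\qquad v_j=\max_a q_{\sigma_j}(a),\qquad c_j=v_j+\sigma_j,\qquad g_j(a)=\sum_f w(f)\min\{f(x,a),c_j\},
\]
and let $\hat a_j$ maximize $q_{\sigma_j}$. We show below that $\hat a_j$ also maximizes $g_j$, with value $v_j$. The \emph{reported value} of $x$ is $v_0$. The agent draws a \emph{probe} $(a,s')$, consisting of an action and the scale for the next step, from the following mixture.
\begin{itemize}
\item \emph{Block $j$}, with probability $2^{-j-2}$: draw $a\sim\Design_h(x,g_j,\sigma_j)$ with designated maximizer $\hat a_j$, and set $s'=c_j-g_j(a)$.
\item \emph{Check $j$}, with probability $1/(2L)$, used only if $v_j\ge v_0+\sigma_j/4$: set $(a,s')=(\hat a_j,s)$.
\item All remaining probability goes to block $0$.
\end{itemize}

\begin{algorithm}[ht]
\caption{\Escalate}
\label{alg:escalate}
\begin{algorithmic}[1]
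\STATE Initialize $w^h$ to be uniform on $\F^h$, for each $h$
\FOR{episode $t=1,\dots,T$}
\STATE Set $s^1=2000^H\eps_1$ and $v^{H+1}=0$
\FOR{$h=1,\dots,H$}
\STATE From $(x^h,s^h,w^h)$, compute the reported value $v^h$ and draw a probe $(a^h,s^{h+1})$
\STATE Set $q^h=q_{s^{h+1}}(a^h)$. Play $a^h$ and observe $R^h$ and $x^{h+1}$
\ENDFOR
\STATE For all $h$ and $f\in\F^h$, multiply $w^h(f)$ by $1+\frac1{16}\psi_{s^{h+1}}\big(f(x^h,a^h)-q^h\big)\big(R^h+v^{h+1}-q^h\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each multiplier in the last line is at least $7/8$. By \eqref{eq:huber}, the weights continue to sum to one.

\textbf{Regret analysis:}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:real} and~\ref{as:bandit}, \Escalate\ satisfies
\[
\Reg_T\le 6\,(2000L)^H\;T\;\omega_1\circ\cdots\circ\omega_H\Big(\min\big\{1,\zeta+\sqrt{K/T}\big\}\Big).
\]
\end{theorem}
\textit{The proof is in Appendix~\ref{app:upper}.}

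\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C\ge1$ with the following property. Fix rates $\omega_1,\dots,\omega_H$, positive integers $T$ and $K$, and $\zeta\ge0$. Let $N=16HT$. There are finite state spaces, a set of $N$ actions, and classes with $|\F^h|\le N^K$ that satisfy Assumption~\ref{as:bandit} with the rates $\min\{1,C\log(N)\,\omega_h\}$, such that every algorithm has
\[
\Reg_T\ge\frac T{16}\;\omega_1\circ\cdots\circ\omega_H\Big(\min\big\{1,\zeta+\sqrt{K/T}\big\}\Big)
\]
on some MDP whose $Q^*$ is within $\zeta$ of these classes. Likewise, any policy returned after $T$ episodes has expected suboptimality at least $\eps_1/16$ on some such MDP.
\end{theorem}
\textit{The proof is in Appendix~\ref{app:lower}.}

By \eqref{eq:rate}, multiplying each rate by $C\log N$ and $K$ by $\log N$ increases $\eps_1$ by a factor of at most $(C\log N)^{H+1}$. So on the classes of Theorem~\ref{thm:lower}, the two bounds agree up to $(\log N)^{\mathcal O(H)}$, jointly in $T$, $K$, $\zeta$ and the rates. This is tightness in the worst case over classes. A particular class can be much easier.

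\section{Q-Learning with a Regression Oracle}

\Escalate\ stores a weight for every function, which is impractical for a neural network. The weights and scales are needed only to control the cost of exploration during learning.

Suppose instead that each step has an online regression oracle. Before episode $t$, it outputs a function $g_t^h:\X^h\times\A\to[0,1]$ that is continuous in the action. For every adaptively chosen sequence with labels $y_t\in[0,2]$, it guarantees
\begin{equation}\label{eq:oracle}
\sum_{t=1}^T\big(g_t^h(x_t,a_t)-y_t\big)^2-\inf_{f\in\F^h}\sum_{t=1}^T\big(f(x_t,a_t)-y_t\big)^2\le K .
\end{equation}
In episode $t$, the agent plays $a_t^h\sim\Design_h(x_t^h,g_t^h(x_t^h,\cdot),1)$. After the episode, it gives oracle $h$ the usual Q-learning target
\[
y_t^h=R_t^h+\max_a g_t^{h+1}(x_t^{h+1},a),\qquad g_t^{H+1}=0 .
\]
Finally, it draws $t$ uniformly from $[T]$ and returns the policy $\hat\pi$ that is greedy for $g_t^1,\dots,g_t^H$. Each decision takes one maximization over actions and at most one simulated bandit run of length at most $T$.

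\begin{theorem}[Policy learning]\label{thm:oracle}
Suppose that Assumptions~\ref{as:real} and~\ref{as:bandit} hold, with the bound $|\F^h|\le e^K$ replaced by \eqref{eq:oracle}. Then
\[
\E\big[V^*(x^1)-V^{\hat\pi}(x^1)\big]\le4\,\big(2000\sqrt L\big)^H\eps_1 .
\]
\end{theorem}
\textit{The proof is in Appendix~\ref{app:oracle}.} Finite classes have oracles with regret $\mathcal O(\log|\F^h|)$, so Theorem~\ref{thm:lower} shows that this rate is also tight in the worst case.

\section{Examples}

We use the following standard bound here and in the proof of Theorem~\ref{thm:lower}.

\begin{fact}\label{fact:linear}
Consider a finite class of $[0,1]$-valued functions on $A\ge2$ arms that lies in a linear space of dimension $d$. With standard Gaussian noise, some algorithm has expected regret $\mathcal O(\sqrt{dn\log A})$ in $n$ pulls on every member of the class.
\end{fact}

\citet{russo2016} prove this bound for the Bayesian regret of Thompson sampling under every prior. The minimax theorem, applied to the finite class, gives the stated form.

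\textbf{Linear dependence on the action.} Let $\A$ be finite and $f(x,a)=\phi(x,a)^\top\theta_f(x)$, with known $\phi(x,a)\in\R^d$. The maps $\theta_f$ are arbitrary and may be deep networks. For $\zeta=0$, Theorem~\ref{thm:upper} gives regret $\Ot((d\log|\A|)^{H/2}\sqrt{KT})$. When $\theta_f$ is constant in $x$ and the features and weights are bounded, a $1/T$-cover has $K=\mathcal O(d\log T)$. So for finite action sets, $\sqrt T$ regret is achievable in the model of \citet{azizzadenesheli2018} without their coverage condition.

\textbf{Continuous control.} Let $\A\subset\R^m$ be a convex body, and let every $f(x,\cdot)$ be concave. Bounded convex bandits with sub-Gaussian noise have regret $\mathrm{poly}(m,\log n)\sqrt n$ \citep{fokkema2024}. For $\zeta=0$, Theorem~\ref{thm:upper} gives regret $\mathrm{poly}(m,\log T)^H\sqrt{KT}$. The dependence of $f$ on the state is unrestricted, and so are the dynamics.

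\textbf{An infinitely wide last layer.} Bayesian linear regression on infinitely many features is Gaussian process regression. In a bandit, the decay of the spectrum fixes the regret exponent. Under realizability alone, the horizon enters the exponent too.

\begin{corollary}\label{cor:kernel}
Fix $H$ and $\beta>1$, and let $\alpha=1-1/\beta$. Consider MDPs with at most $16HT$ actions and known features $\phi(x,a)\in\ell^2$ satisfying $|\phi_j(x,a)|\le j^{-\beta/2}$, such that $Q^*(x,a)=\phi(x,a)^\top\theta^h$ at step $h$ with $\|\theta^h\|_2\le1$. Up to factors polylogarithmic in $T$, the minimax regret for the worst such feature map lies between
\[
T^{1-\alpha^H/2}\qquad\text{and}\qquad T^{1-\alpha^{H+1}/2}.
\]
\end{corollary}
\textit{The proof is in Appendix~\ref{app:kernel}.} Accordingly, as $\varepsilon\to0$, the worst-case number of episodes for average regret $\varepsilon$ is $(1/\varepsilon)^{p+o(1)}$ with $2\alpha^{-H}\le p\le2\alpha^{-H-1}$. For $\beta=2$, the exponent $p$ is at least $2^{H+1}$. Under a closure assumption on the Bellman operator, known exponents do not depend on $H$ \citep{yang2020}.

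\section{Related Work}

Bounds polynomial in $H$ are available under low Bellman rank and its extensions \citep{jiang2017,du2021,jin2021}, including for large action sets \citep{agarwal2022}. They are also available for linear $Q^*$ with a gap and the ability to revisit states \citep{li2021}. \citet{kash2024} reduce tabular discounted MDPs to one bandit per state under mixing assumptions. None of these conditions is assumed here.

The amplification of approximation error in a linear bandit is due to \citet{du2020} and \citet{lattimore2020}. \citet{weisz2021} iterate it to obtain the exponential lower bound for linear $Q^*$. \citet{wang2021} simplify the construction with products of shifted inner products. Our hard instance follows these two papers. We let the dimension and amplitude vary with the step, which changes the exponent of $T$, and we take independent copies to capture $K$.

The decision-estimation coefficient (DEC) relates regret to a one-round exploration problem \citep{foster2021,foster2023tight}. Its model-free versions give bounds in terms of the size of the value class \citep{foster2023free,liu2025}. Those coefficients range over entire $H$-step policies and must be bounded separately for each family of MDPs. Our hypothesis involves only the actions at one state. \Design\ adapts the argument used in DEC lower bounds, which runs an algorithm on a reference model until a budget is spent \citep{foster2023tight,glasgow2023}. The use of an online regression oracle follows \citet{foster2020}.

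Our estimator is a one-sided version of Huber's \citep{huber1964}. The weight update has the product form of \citet{cesa2007}, and choosing the prediction to conserve total weight is the idea of defensive forecasting \citep{vovk2005}. Running scale $2^j$ with probability $2^{-j}$ is familiar from bandits with corruptions \citep{lykouris2018}. To our knowledge, the composition bound is new, as is the passing of a scale along the trajectory that yields it.

\section{Conclusion}

For a fixed horizon and a realizable $Q^*$, the worst-case rate of RL is the composition of the bandit rates of its steps, up to logarithmic factors. Parametric rates keep their exponent and multiply their constants. Slower power laws lose a fixed fraction of their exponent of convergence at every step.

Several questions remain. Our two bounds differ by $(\log HT)^{\mathcal O(H)}$, which matters when $H$ grows. Corollary~\ref{cor:kernel} determines the growth of the exponent in $H$ but leaves a gap of one step. We also do not know whether the regret bound of Theorem~\ref{thm:upper} can be attained with only a least-squares oracle.

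\appendix

\section{Upper Bounds, Proof of Theorems~\ref{thm:upper} and~\ref{thm:oracle}}

Both theorems are trivial if $\eps_{H+1}=1$, so assume that $\eps_{H+1}=\zeta+\sqrt{K/T}$. We state three lemmas, deduce the theorems, and then prove the lemmas.

\subsection{Regret bound of \Escalate, Algorithm~\ref{alg:escalate}}\label{app:upper}

The first lemma says that if the estimated optimal value at a state is wrong, then \Design\ finds actions whose estimated values are wrong.

\begin{lemma}[Design]\label{lem:design}
Let $p$ be the law of $\Design_h(x,g,\sigma)$ and let $v=\max_ag(a)$. Then $p(\{\hat a\})\ge1/2$ and $\E_{a\sim p}[v-g(a)]\le\sigma$. Moreover, every $f\in\F^h$ with $V_f(x)\le v+\sigma$ satisfies
\[
\big(V_f(x)-v\big)^2\le100\,\eps_h^2+272\,L\kappa_h^2\;\E_{a\sim p}\big(f(x,a)-g(a)\big)^2 .
\]
\end{lemma}

The second lemma removes the restriction on $V_f(x)$ by passing to the loss $\Psi$. It also bounds the cost of a probe.

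\begin{lemma}[Probe]\label{lem:probe}
Fix $h$, $x\in\X^h$, weights $w$, a scale $s\ge T^{-1/2}$, and $f\in\F^h$. Let $(a,s')$ be the probe, and set
\[
b=V_f(x)-v_0,\qquad u=f(x,a)-q_{s'}(a),\qquad G=\E\,\Psi_{s'}(u).
\]
Then
\begin{enumerate}
\item[(i)] $s'\ge s$ and $\E s'\le Ls$;
\item[(ii)] $\Psi_s(b)\le400\,\eps_h^2+9000\,L\kappa_h^2\,G$;
\item[(iii)] $\E[V_f(x)-f(x,a)]\le2Ls+(\Psi_s(b)+17G)/s$.
\end{enumerate}
\end{lemma}

For a run of \Escalate, define the errors in the reported values and in the action values by
\[
b_t^h=V_{f_*^h}(x_t^h)-v_t^h,\qquad u_t^h=f_*^h(x_t^h,a_t^h)-q_t^h ,
\]
with $b_t^{H+1}=0$. Their totals are
\[
B_h=\E\sum_t\Psi_{s_t^h}(b_t^h),\qquad \Gamma_h=\E\sum_t\Psi_{s_t^{h+1}}(u_t^h).
\]
The errors $u_t^h$ and $b_t^{h+1}$ are measured at the same scale $s_t^{h+1}$. This is the reason for passing the scale to the next step.

\begin{lemma}[Estimation]\label{lem:est}
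For every $h\in[H]$, we have $\Gamma_h\le128\,T\eps_{H+1}^2+16\,B_{h+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:probe}(i), $s_t^h\ge s^1\ge T^{-1/2}$ and $\E s_t^h\le L^{h-1}s^1$. Applying Lemma~\ref{lem:probe}(ii) to $f_*^h$, conditionally on the history, gives
\begin{equation}\label{eq:B}
B_h\le400\,T\eps_h^2+9000\,L\kappa_h^2\,\Gamma_h .
\end{equation}
Let $W=2000^2L$. We show by backward induction that
\begin{equation}\label{eq:ind}
B_h+17\,\Gamma_h\le W^{H+1-h}\,T\eps_h^2 .
\end{equation}
Suppose that $B_{h+1}\le W^{H-h}T\eps_{h+1}^2$, which holds for $h=H$. Lemma~\ref{lem:est} gives $\Gamma_h\le144\,W^{H-h}T\eps_{h+1}^2$. Since $\kappa_h\eps_{h+1}=\eps_h$, \eqref{eq:B} yields
\[
B_h+17\,\Gamma_h\le(400+9017\cdot144\,L)\,W^{H-h}T\eps_h^2\le W^{H+1-h}T\eps_h^2 .
\]

Replacing $Q^*$ by $f_*^h$ changes each term of the regret by at most $2\zeta\le2\eps_1$. By Lemma~\ref{lem:probe}(iii) and \eqref{eq:ind},
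\[
\Reg_T\le2HT\eps_1+\sum_{h=1}^H\Big[2L^hTs^1+\frac{W^{H+1-h}T\eps_1^2}{s^1}\Big]
\le2HT\eps_1+3L^HTs^1+\frac{2W^HT\eps_1^2}{s^1}.
\]
With $s^1=2000^H\eps_1$, this is at most $6(2000L)^HT\eps_1$.
\end{proof}

\subsection{Policy learning with an oracle}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Here let $b_t^h=V_{f_*^h}(x_t^h)-V_{g_t^h}(x_t^h)$ and $u_t^h=(f_*^h-g_t^h)(x_t^h,a_t^h)$. Put $B_h=\E\sum_t(b_t^h)^2$ and $\Gamma_h=\E\sum_t(u_t^h)^2$. Lemma~\ref{lem:design} with $\sigma=1$ implies \eqref{eq:B}.

Let $\xi=R_t^h+V_{f_*^{h+1}}(x_t^{h+1})-f_*^h(x_t^h,a_t^h)$. Its mean, given the history through $a_t^h$, is at most $2\zeta$ in absolute value. The excess loss of the oracle over $f_*^h$ in episode $t$ equals $(u_t^h)^2+2u_t^h(\xi-b_t^{h+1})$. Its expectation is therefore at least
\[
\E\big[\tfrac12(u_t^h)^2-16\zeta^2-4(b_t^{h+1})^2\big].
\]
By \eqref{eq:oracle}, $\Gamma_h\le2K+32T\zeta^2+8B_{h+1}$. This implies the inequality of Lemma~\ref{lem:est}, so \eqref{eq:ind} holds again.

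When the action is greedy for $g_t^h$, its gap under $f_*^h$ is $b_t^h-u_t^h$. The exploring agent takes the greedy action with probability at least $1/2$ at each step. Hence the expected squared gap of $\hat\pi$ at step $h$ is at most
\[
\frac{2^h}T\sum_t\E(b_t^h-u_t^h)^2\le\frac{2^{h+1}(B_h+\Gamma_h)}T\le2^{h+1}W^{H+1-h}\eps_1^2 .
\]
Taking square roots, summing over $h$ and adding $2H\zeta$ gives at most $4W^{H/2}\eps_1$.
\end{proof}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We suppress $x$. The bound on $p(\{\hat a\})$ is immediate. Fix $U=2^{-k}$ with $5\eps_h\le U\le\sigma$, and let $p_U$ be the law of the output given that this $U$ is drawn. Since $\kappa_h/U\ge1$,
\[
\frac{16}{U^2}\le n\le\frac{17\kappa_h^2}{U^2}\le\frac1{\eps_{h+1}^2}\le T .
\]
By \eqref{eq:rate}, $\omega_h(1/\sqrt n)\le\kappa_h/\sqrt n\le U/4$. So the bandit algorithm has expected regret at most $nU/4$ on every $f\in\F^h$.

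Let $m$ be the first time at which $\sum_{i\le m}[v-g(a_i)]\ge nU$, or $m=n$ if there is none. The routine returns $a_i$ when $i\le m$ and $\hat a$ otherwise. Thus
\[
\E_{p_U}[v-g]\le(nU+1)/n\le2U\le2\sigma .
\]
The simulation is used with probability at most $1/2$, so $\E_p[v-g]\le\sigma$.

Now take $f\in\F^h$ with $V_f\ge v+U$, and let $S=\sum_{i\le m}(f(a_i)-g(a_i))^2$. Write $\Prob_f$ and $\Prob_g$ for the laws of the simulation with mean payoffs $f$ and $g$. In both cases $m$ is defined using $g$. By Markov's inequality, with $\Prob_f$-probability at least $1/2$,
\[
\sum_{i\le n}[V_f-f(a_i)]\le nU/2 .
\]
We always have $\sum_{i\le m}[V_f-g(a_i)]\ge nU$. Indeed, either the budget has been reached, or $m=n$ and each term is at least $U$. On the above event, subtraction gives $\sum_{i\le m}[f(a_i)-g(a_i)]\ge nU/2$. By Cauchy--Schwarz, $S\ge nU^2/4\ge4$. Hence $\Prob_f(S\ge4)\ge1/2$.

Let $I=\E_gS$. The Kullback--Leibler divergence of $\Prob_g$ from $\Prob_f$, on the history stopped at $m$, is $I/2$. The inequalities of Markov and Pinsker give $1/2\le I/4+\sqrt I/2$, which forces $I>1/2$. Therefore
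\begin{equation}\label{eq:detect}
\E_{p_U}(f-g)^2\ge\frac In\ge\frac{U^2}{34\kappa_h^2}.
\end{equation}

Finally, let $e=V_f-v\le\sigma$. If $e<0$, then $e^2\le(f(\hat a)-g(\hat a))^2\le2\,\E_p(f-g)^2$. If $0\le e\le10\eps_h$, there is nothing to prove. If $e>10\eps_h$, choose $U=2^{-k}$ with $U<e\le2U$. Then $5\eps_h<U<\sigma$, and $k\in[L]$ because $T^{-1/2}\le U<1$. This $U$ is drawn with probability $1/(2L)$. By \eqref{eq:detect}, $\E_p(f-g)^2\ge e^2/(272L\kappa_h^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
We suppress $x$ and write $\E_w$ for the average over $\tilde f\sim w$. Since $q_\sigma$ is nondecreasing in $\sigma$, we have $v_j\ge v_0$. Also,
\[
g_j(a)-v_j=\E_w\,\psi_{\sigma_j}\big(\tilde f(a)-v_j\big)\le0,
\]
with equality at $\hat a_j$, because $v_j\ge q_{\sigma_j}(a)$. So $\hat a_j$ maximizes $g_j$ with value $v_j$.

In block $j$ we have $s'=c_j-g_j(a)\ge\sigma_j$ and
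\[
\E_w\,\psi_{s'}\big(\tilde f(a)-g_j(a)\big)=\E_w\min\{\tilde f(a),c_j\}-g_j(a)=0 .
\]
Hence $q_{s'}(a)=g_j(a)$ and $u=f(a)-g_j(a)$ in block $j$.

\emph{Part (i).} Every probe has $s'\ge s$. By Lemma~\ref{lem:design}, the mean of $s'=\sigma_j+v_j-g_j(a)$ in block $j$ is at most $2\sigma_j$. The checks and the remaining probability contribute at most $2s$ in total. So $\E s'\le\sum_j2^{-j-2}\cdot2\sigma_j+2s=(L/2+2)s\le Ls$.

\emph{Two consequences of Lemma~\ref{lem:design}.} Let $G_j$ be the mean of $\Psi_{s'}(u)$ in block $j$, so that $G_j\le2^{j+2}G$. Let $z_j=\max\{0,v_j-f(\hat a_j)\}$. Block $j$ plays $\hat a_j$ with probability at least $1/2$, and $\Psi_{s'}$ is quadratic on negative arguments. Thus
\begin{equation}\label{eq:z}
z_j^2\le2G_j\le2^{j+3}G .
\end{equation}
If $V_f\le c_j$, then $u\le s'$ throughout block $j$, so $\Psi_{s'}(u)=u^2$ there. In that case Lemma~\ref{lem:design} gives
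\begin{equation}\label{eq:block}
(V_f-v_j)^2\le100\,\eps_h^2+272\,L\kappa_h^2\,2^{j+2}G .
\end{equation}

\emph{Part (ii).} If $b\le s$, then $V_f\le c_0$ and $\Psi_s(b)=b^2$, so \eqref{eq:block} with $j=0$ suffices. Suppose that $b>s$. Since $b\le1\le\sigma_{L-1}$, there is $j\ge1$ with $\sigma_j/2<b\le\sigma_j$. Then
\[
V_f\le v_0+\sigma_j\le c_j,\qquad \Psi_s(b)=sb\le2^{1-j}b^2 .
\]
There are three cases.
\begin{itemize}
\item If $V_f-v_j\ge b/2$, then \eqref{eq:block} gives $\Psi_s(b)\le400\,\eps_h^2+8704\,L\kappa_h^2G$.
\item If $z_j\ge b/4$, then \eqref{eq:z} gives $\Psi_s(b)\le256\,G$.
\item Otherwise $v_j-v_0>b/2>\sigma_j/4$, so check $j$ is in use. Moreover,
\[
f(\hat a_j)\ge v_j-z_j>v_0+b/4\ge q_s(\hat a_j)+b/4 .
\]
That check has $s'=s$ and $u>b/4$. Hence $G\ge\Psi_s(b/4)/(2L)\ge\Psi_s(b)/(32L)$.
\end{itemize}

\emph{Part (iii).} Write $V_f-f(a)=b+[v_0-f(a)]$. We have $b\le s/4+\Psi_s(b)/s$. In block $j$,
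\[
v_0-f(a)\le c_j-f(a)=s'-u\le s'+s/4+\Psi_{s'}(u)/s .
\]
In check $j$, either $v_0-f(\hat a_j)\le0$ or $z_j>v_j-v_0\ge\sigma_j/4$. In the latter case, \eqref{eq:z} gives
\[
v_0-f(\hat a_j)\le z_j\le4z_j^2/\sigma_j\le32\,G/s .
\]
The checks have total probability at most $1/2$. Taking expectations and using (i) bounds $\E[V_f-f(a)]$ by $Ls+s/2+(\Psi_s(b)+17G)/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
For all $s>0$ and real $u,b$,
\begin{equation}\label{eq:young}
\psi_s(u)^2\le\Psi_s(u),\qquad \psi_s(u)\,b\le\tfrac12\Psi_s(u)+2\Psi_s(b).
\end{equation}
The second inequality is clear if $ub\le0$ or $|b|\le|u|/2$. Otherwise $|\psi_s(u)|\le|\psi_s(2b)|\le2|\psi_s(b)|$, which gives it as well.

Fix $h$, and write $\psi_t=\psi_{s_t^{h+1}}(u_t^h)$ and $\delta_t=R_t^h+v_t^{h+1}-q_t^h$. Then $|\psi_t|\le1$ and $|\delta_t|\le2$. The weight of $f_*^h$ starts at $e^{-K}$ or more and never exceeds one. Hence $\sum_t\log(1+\psi_t\delta_t/16)\le K$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/8$,
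\begin{equation}\label{eq:wealth}
\sum_t\big(\psi_t\delta_t-\tfrac14\psi_t^2\big)\le16K .
\end{equation}
Decompose $\delta_t=u_t^h-b_t^{h+1}+\xi_t$, where $\xi_t=R_t^h+V_{f_*^{h+1}}(x_t^{h+1})-f_*^h(x_t^h,a_t^h)$. The history through the probe $(a_t^h,s_t^{h+1})$ determines $\psi_t$. Given this history, the Bellman equation and Assumption~\ref{as:real} show that the mean of $\xi_t$ is at most $2\zeta$ in absolute value. Thus $\E\,\psi_t\xi_t\ge-\frac18\E\,\psi_t^2-8\zeta^2$. Taking expectations in \eqref{eq:wealth} and using \eqref{eq:young} at scale $s_t^{h+1}$,
\[
\big(1-\tfrac12-\tfrac14-\tfrac18\big)\Gamma_h-2B_{h+1}-8T\zeta^2\le16K .
\]
So $\Gamma_h\le128K+64T\zeta^2+16B_{h+1}\le128\,T\eps_{H+1}^2+16B_{h+1}$.
\end{proof}

\section{Lower Bounds, Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:kernel}}

\subsection{The hard instance}\label{app:lower}

Define $\eps_h$ and $\kappa_h$ by \eqref{eq:eps}, and let $\A=[N]$. Put
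\[
\gamma_h=\frac1{9\kappa_h}\le\frac19,\qquad d_h=\big\lceil4\gamma_h^{-2}\log N\big\rceil,\qquad\text{so that}\qquad d_h+2\le330\,\kappa_h^2\log N .
\]
By Hoeffding's inequality and a union bound, there are $z_1^h,\dots,z_N^h\in\{\pm1\}^{d_h}$ with $|\langle z_a^h,z_b^h\rangle|\le\gamma_hd_h$ for $a\ne b$. Define
\[
k_h(a,b)=\frac{\langle z_a^h,z_b^h\rangle/d_h+2\gamma_h}{1+2\gamma_h}.
\]
Then $k_h(a,a)=1$. The off-diagonal values are positive, at most $3\gamma_h\le1/3$, and within a factor of $3$ of each other.

\textbf{The class.} A state at step $h$ is a tuple $x=(i;a_1,\dots,a_{h-1})$, consisting of a copy $i\in[K]$ and the actions so far. There is also an absorbing state, at which all rewards and functions vanish. For an action $a_h$, let
\[
m(x,a_h)=\frac{\eps_1}8\prod_{l<h}k_l(a_l,a_{l+1})\,\mathbb I\{a_l\ne a_{l+1}\}\ \le\ \frac{\eps_h}8 .
\]
The class $\F^h$ consists of the functions
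\[
f_\theta^h(x,a)=\tfrac12+m(x,a)\,k_h(a,\theta_i),\qquad\theta\in[N]^K .
\]

\textbf{Bandit rates.} At any state, these functions lie in a linear space of dimension $d_h+2$, and all gaps are at most $\eps_h$. Let $\tau=1/\sqrt n$. By Fact~\ref{fact:linear}, some algorithm has average regret at most
\[
\min\{\eps_h,\ C\log(N)\,\kappa_h\tau\}\le C\log(N)\,\eps_h\min\{1,\tau/\eps_{h+1}\}\le C\log(N)\,\omega_h(\tau),
\]
where the last step is \eqref{eq:rate}. The average regret is also at most $1$. This verifies Assumption~\ref{as:bandit}.

\textbf{The MDPs.} In $M_\theta$, the copy $i$ is drawn uniformly in each episode. Suppose that $a_h$ is played at $x=(i;a_1,\dots,a_{h-1})$. If $h=H$ or $\theta_i\in\{a_1,\dots,a_h\}$, the agent receives a Bernoulli reward of mean $f_\theta^h(x,a_h)$ and moves to the absorbing state. Otherwise it receives $0$ and moves to $x'=(i;a_1,\dots,a_h)$.

We claim that $Q^*=f_\theta^h$ at step $h$. The Bellman equation is immediate in the first case. In the second,
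\[
f_\theta^{h+1}(x',b)-\tfrac12=m(x,a_h)\,k_h(a_h,b)\,\mathbb I\{b\ne a_h\}\,k_{h+1}(b,\theta_i).
\]
For $b=\theta_i$, this equals $m(x,a_h)k_h(a_h,\theta_i)=f_\theta^h(x,a_h)-\frac12$. For any other $b$, it is at most $m(x,a_h)\cdot3k_h(a_h,\theta_i)\cdot\frac13$. So $\max_bf_\theta^{h+1}(x',b)=f_\theta^h(x,a_h)$, which proves the claim.

Call a reward at step $H$ \emph{faint} if $\theta_i\notin\{a_1,\dots,a_H\}$. Its mean exceeds $1/2$ by at most $(\eps_H/8)\cdot3\gamma_H=\eps_{H+1}/24$. If $\zeta\le\sqrt{K/T}$, this excess is at most $\frac1{12}\sqrt{K/T}$.

If $\zeta>\sqrt{K/T}$, we modify $M_\theta$ by giving every faint reward mean exactly $1/2$. This lowers $Q^*$ at those pairs by at most $\eps_{H+1}/24\le\zeta$. It changes no value of $V^*$, because $\theta_i$ remains optimal at the affected states.

In both cases $Q^*$ is within $\zeta$ of the class, and every first action other than $\theta_i$ has gap at least $\frac23\cdot\frac{\eps_1}8=\frac{\eps_1}{12}$. Also, the Kullback--Leibler divergence of a fair coin from any faint reward is at most $K/(36T)$. Here we use $-\frac12\log(1-4\xi^2)\le4\xi^2$ for $0\le\xi\le1/24$.

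\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta$ be uniform. Fix $t\le T+1$, a copy $i$, and the coordinates of $\theta$ other than $\theta_i$. Condition on episode $t$ starting in copy $i$, an event that is independent of the earlier episodes. Let $E$ be the event that the learner plays $\theta_i$ in copy $i$ no later than the first action of episode $t$.

Let $M_0$ agree with $M_\theta$ on the other copies. In copy $i$, let it always continue to step $H$ and then pay a fair coin. It does not depend on $\theta_i$. At most $HT+1$ actions are played, so the average of $\Prob_{M_0}(E)$ over $\theta_i$ is at most $(HT+1)/N\le1/8$.

Stop the history as soon as $\theta_i$ is played in copy $i$, before its outcome is seen, or at the first action of episode $t$ if that comes earlier. The event $E$ is determined by the stopped history. Until the stopping time, $M_0$ and $M_\theta$ differ only in the faint rewards of copy $i$. The expected number of these is at most $T/K$. By the chain rule, the divergence between the stopped histories is at most $1/36$. By Pinsker's inequality, $\Prob_{M_\theta}(E)\le\Prob_{M_0}(E)+1/8$.

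Averaging over $\theta$ and $i$, the first action of episode $t$ differs from $\theta_i$ with probability at least $3/4$. So the expected regret of that episode is at least $\frac34\cdot\frac{\eps_1}{12}=\frac{\eps_1}{16}$. Summing over $t\le T$ gives the regret bound for some $\theta$. Running the returned policy in episode $T+1$ gives the second statement.
\end{proof}

\subsection{An infinitely wide last layer}\label{app:kernel}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
\emph{Lower bound.} Use the construction above with $K=1$, $\zeta=0$ and $\omega_h(\tau)=\tau^\alpha$. Then $\eps_1=T^{-\alpha^H/2}$ and $\kappa_h=\eps_h^{-1/(\beta-1)}$. Multiply $m$ by
\[
\eta=2^{-\beta/2}(330\log N)^{-(\beta-1)/2}\le1 .
\]
The same proof gives regret at least $\eta T\eps_1/16$. With $m$ now denoting the rescaled amplitude, define the step-$h$ features and weights by
\[
\phi(x,a)=\sqrt2\,\Big(\frac12+\frac{2\gamma_h\,m(x,a)}{1+2\gamma_h},\ \ \frac{m(x,a)\,z_a^h}{(1+2\gamma_h)\sqrt{d_h}},\ \ 0,\dots\Big),\qquad
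\theta^h=\frac1{\sqrt2}\Big(1,\ \frac{z^h_{\theta_1}}{\sqrt{d_h}},\ 0,\dots\Big),
\]
and let $\phi$ vanish at the absorbing state. Then $f_\theta^h=\phi^\top\theta^h$, $\|\theta^h\|_2=1$ and $|\phi_1|\le1$. Since $d_h\le330\,\eps_h^{-2/(\beta-1)}\log N$, each of the next $d_h$ coordinates has absolute value at most
\[
\eta\,\eps_h\,d_h^{-1/2}\le2^{-\beta/2}d_h^{-\beta/2}\le(d_h+1)^{-\beta/2}.
\]
So the features have the required decay.

\emph{Upper bound.} Let $\zeta=T^{-\alpha/2}$. Discarding the coordinates beyond $d$ changes $\phi^\top\theta$ by $\mathcal O(d^{(1-\beta)/2})$, which is at most $\zeta/4$ for some $d=\mathcal O(T^{1/\beta})$. Covering the first $d$ coordinates shows that the $[0,1]$-valued functions $\phi^\top\theta$ with $\|\theta\|_2\le1$ have a $\zeta$-cover $\F^h$, drawn from among themselves, with $K=\Ot(T^{1/\beta})$. Thus $\eps_{H+1}=\Ot(T^{-\alpha/2})$.

At each state we have a kernel bandit with finitely many arms, a bounded kernel and norm at most one. Its regret is at most $\sqrt{n(1+I_n)}\,\mathrm{polylog}(n|\A|)$, where $I_n$ is the maximal information gain \citep{valko2013,li2022}. The decay of the features gives $I_n=\Ot(n^{1/\beta})$ \citep{vakili2021}. So Assumption~\ref{as:bandit} holds with $\omega_h(\tau)=\min\{1,\mathrm{polylog}(T)\,\tau^\alpha\}$. Theorem~\ref{thm:upper} now gives $\Reg_T=\Ot(T^{1-\alpha^{H+1}/2})$.
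\end{proof}

\end{document}
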